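# Online Interior-point Methods with a Time-varying Constraint Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regret guarantees for online interior-point methods have been given for problems in which only the right-hand side of the equality constraints varies. We ask whether a varying constraint matrix is more expensive to track, and show that the answer depends on the rank $r$ of its time derivative. Along a smooth trajectory of the data, our algorithm has bounded epsilon-regret and constraint violation while evaluating the barrier only $O(\epsilon^{-(r+1)/(r+2)})$ times, however many rounds are played. For a constant matrix, this is the optimal order $\epsilon^{-1/2}$. We determine exactly when the exponent $1/2$ survives. It does if $r=1$ and either the cost or the right-hand side is constant. In every other case with $r\ge1$ it fails, already for linear programs in six variables. As $r$ grows, the optimal exponent tends to one. The lower bounds hold for all short-step methods and all piecewise rational predictors of bounded degree, even if the future is known.

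## I. Introduction

In constrained online optimization, an agent commits to a decision at every round and then learns how the problem has changed. Optimal power flow is a typical application. Lupien, Shames, and Lesage-Landry [1] proposed tracking such problems with an interior-point method. Their $\epsilon$`OIPM-TEC` fixes the barrier parameter according to a tolerance $\epsilon$ and takes one Newton step per round. Their equality constraints read $Ax=b_t$, and only $b_t$ varies. Fully time-varying problems are left for future work.

In a grid, $b$ holds the loads and the cost vector $c$ holds the prices. The matrix $A$ holds the line admittances, which change with conductor temperature or series compensation. Each line affects only a few rows of $A$. *Is a moving coefficient of $A$ more expensive to follow than a moving load?* Local perturbation bounds treat the two alike. We show that they differ over a whole trajectory.

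The reason is geometric. When $A$ is constant, the squared speed of the central point is controlled by the derivative of a bounded function. When $A$ moves, an extra term appears: the signed area swept by $r$ primal and $r$ dual coordinates. A bounded curve can sweep a large area, and the question is how much of it convexity allows.

We count the barrier evaluations needed to follow a smooth data trajectory over a unit time interval. The table shows the dependence on $\epsilon$ in fixed dimension, with $r$ the rank of $\dot A$. Section IV specifies the methods covered by the lower bounds.

| Varying data | Upper bound | Lower bound |
|---|---|---|
| $b$ and $c$ only ($r=0$) | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ |
| $r=1$, and at most one of $b,c$ | $\epsilon^{-1/2}\log^{3/2}(1/\epsilon)$ | $\epsilon^{-1/2}$ |
| $r=1$, and both $b$ and $c$ | $\epsilon^{-2/3}$ | $\epsilon^{-0.517}$ |
| $r=2$, with or without $b,c$ | $\epsilon^{-3/4}$ | $\epsilon^{-0.517}$ |
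| large $r$, with or without $b,c$ | $\epsilon^{-1+1/(r+2)}$ | $\epsilon^{-1+O(r^{-1/3}\log r)}$ |

*Related work:* Like [1], Harish [2] treats a varying right-hand side, with Newton steps at every round. Fazlyab et al. [3] allow time-varying constraints and prove convergence of a continuous-time system. The sensitivity and warm-start bounds for linear programs in [4], [5] cover perturbations of $A$. They allow a data change proportional to the duality gap at each step, which leads to $O(1/\epsilon)$ steps along a trajectory. We know of no better general bound for a varying matrix, even when a single entry varies.

For approximate solution paths, $O(1/\epsilon)$ pieces suffice for parameterized objectives on a simplex [6]. The order $\epsilon^{-1/2}$ is known for concavely parameterized problems [7] and for the Lasso [8]. A related square-root estimate for self-concordant path-following appears in [9]. Our case $r=0$ is a version of this known law. Its proofs rely on convexity or concavity in the parameter, which is lost when $A$ varies.

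Our hard instances use ideas from geometry. Antonelli and Young [10] showed that vertical curves in the Heisenberg group can have Hausdorff dimension above two, and our planar construction is an explicit discrete relative of that phenomenon. We amplify it with the self-affine maps that Logunov and Zakharov [11] used for unordered point-line configurations. For large $r$, we use the known fact that the greater-than matrix has inverse-logarithmic margin in polylogarithmic dimension (see [12], [13]). The versions we need are proved below.

Our contributions are the following:

- We give an online interior-point method for varying $A$, $b$, and $c$ that improves on the order $1/\epsilon$ for every fixed rank (Theorem 1). A Slater margin replaces the conditioning assumption on the KKT matrix made in [1].
- We show that a rank-one variation costs only a polylogarithmic factor if $b$ or $c$ is constant (Theorem 2).
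- We show that the exponent exceeds $1/2$ in all remaining cases and tends to one with the rank (Theorem 3).

## II. Preliminaries

This section fixes the setting and establishes the lemmas behind the upper bounds.

### A. Definitions

Let $X\subset\mathbb R^N$ be a compact convex set with non-empty interior. It collects all the inequality constraints, including conic ones. For $\tau\in[0,1]$, consider

$$\operatorname{opt}(\tau)=\min\{c(\tau)^\top x:\ A(\tau)x=b(\tau),\ x\in X\},\tag{1}$$

where $A(\tau)\in\mathbb R^{P\times N}$. Round $t=0,\dots,T$ takes place at time $\tau=t/T$, and we write $A_t=A(t/T)$, and so on. The decision $x_t\in X$ is implemented before $(A_t,b_t,c_t)$ is observed. As in [1], the epsilon-regret and the constraint violation are

$$R_\epsilon(T)=\sum_{t=1}^T\big[c_t^\top x_t-\operatorname{opt}(t/T)-\epsilon\big]^+,\qquad \operatorname{Vio}(T)=\sum_{t=1}^T\|A_tx_t-b_t\|.$$

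Here $\|\cdot\|$ is the Euclidean or the spectral norm.

Let $\phi$ be a self-concordant barrier for $X$ of complexity $\nu\ge1$. One with $\nu\le N$ always exists [14]. Write $\|d\|_x^2=d^\top\nabla^2\phi(x)d$, and let $\|\cdot\|_x^*$ be the dual norm.

We use the following standard facts [15, Ch. 5]. The open Dikin ellipsoid $\{x':\|x'-x\|_x<1\}$ lies in $\operatorname{int}X$. For $x,x'\in\operatorname{int}X$ and $\rho=\|x'-x\|_x$,

$$(1-\rho)\|d\|_x\le\|d\|_{x'}\le\frac{\|d\|_x}{1-\rho}\quad\text{if }\rho<1,\tag{2}$$

$$\|\nabla\phi(x')-\nabla\phi(x)-\nabla^2\phi(x)(x'-x)\|_x^*\le\frac{\rho^2}{1-\rho}\quad\text{if }\rho<1,\tag{3}$$

$$(\nabla\phi(x')-\nabla\phi(x))^\top(x'-x)\ge\frac{\rho^2}{1+\rho},\tag{4}$$

$$\|\nabla\phi(x)\|_x^*\le\sqrt\nu,\qquad\nabla\phi(x)^\top(x'-x)\le\nu.\tag{5}$$

The last inequality extends to all $x'\in X$.

#### 1) Assumptions

1. The set $X$ lies in the unit ball, and $\|c(\tau)\|\le1$.
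2. For some $\sigma\in(0,1]$ and every $\tau$, the set $A(\tau)X$ contains the closed ball of radius $\sigma$ around $b(\tau)$.
3. The data are continuously differentiable, and $\dot A(\tau)=E(\tau)F(\tau)^\top$ with $E(\tau)\in\mathbb R^{P\times r}$ and $F(\tau)\in\mathbb R^{N\times r}$. Each of $\dot b,\dot c,E,F$ has norm at most one and is $1$-Lipschitz.

Assumption 3 covers $r$ smoothly varying rows or columns, as well as affine trajectories with a slope of rank $r$. The unit bounds can be arranged by rescaling and by splitting the time interval.

#### 2) Newton Step

Fix $\epsilon\in(0,1]$ and let $\eta=2\nu/\epsilon$. The *central point* $\xi(\tau)$ minimizes $\eta c(\tau)^\top x+\phi(x)$ subject to $A(\tau)x=b(\tau)$. By Assumption 2, it exists and has a unique multiplier $\lambda(\tau)$:

$$c+A^\top\lambda+\nabla\phi(\xi)/\eta=0,\qquad A\xi=b.\tag{6}$$

We omit the argument $\tau$, use primes for values at a second time $\tau'$, and set $\Delta\tau=\tau'-\tau$. From (5) and (6),

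$$c^\top(\xi-x)\le\nu/\eta+\lambda^\top(Ax-b)\qquad\text{for all }x\in X.\tag{7}$$

The Newton step $\Delta x$ from a point $z\in\operatorname{int}X$ solves

$$\begin{bmatrix}\nabla^2\phi(z)&A^\top\\A&0\end{bmatrix}\begin{bmatrix}\Delta x\\ \pi\end{bmatrix}=-\begin{bmatrix}\eta c+\nabla\phi(z)\\Az-b\end{bmatrix}.\tag{8}$$

**Lemma 1.** *If $\delta=\|\xi-z\|_z<1$, then $\|z+\Delta x-\xi\|_z\le\delta^2/(1-\delta)$.*

*Proof.* The error $e=z+\Delta x-\xi$ lies in $\ker A$. Hence (6) and (8) give

$$\|e\|_z^2=e^\top\big(\nabla\phi(\xi)-\nabla\phi(z)-\nabla^2\phi(z)(\xi-z)\big).$$

Now apply (3). ∎

**Lemma 2.** *We have $\|\lambda\|\le3/\sigma$. If $\rho=\|\xi'-\xi\|_\xi\le1/2$, then $\|\xi'-\xi\|\le\rho$ and $\|\lambda'-\lambda\|\le8|\Delta\tau|/\sigma^2+14\rho/\sigma$.*

The proof is in Appendix A. The next lemma controls the motion of the central point by a curve in dimension $2r+1$. Let $K=18/\sigma$.

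**Lemma 3.** *There are functions $\psi,p,q:[0,1]\to\mathbb R$ and $u,y:[0,1]\to\mathbb R^r$, with $|p|+|q|\le1$ and $\|u\|,\|y\|\le1$, such that for all $\tau,\tau'$,*

$$D(\tau,\tau'):=\psi'-\psi-\Delta\tau\,(p+q'+y^\top u')\ge0.\tag{9}$$

*Set $w=p-q$ and $Z(\tau,\tau')=w'-w+y'^\top u-y^\top u'$. For $\tau<\tau'$, we have $0\le Z(\tau,\tau')\le4$, and $\rho=\|\xi'-\xi\|_\xi$ satisfies*

$$\frac{\rho^2}{1+\rho}\le K\eta\,\Delta\tau\,Z(\tau,\tau').\tag{10}$$

*One may take $q=0$ if $c$ is constant, or alternatively $p=0$ if $b$ is constant.*

*Proof.* Let $B(\tau,\tau')=\phi(\xi')-\phi(\xi)-\nabla\phi(\xi)^\top(\xi'-\xi)\ge0$ and $\psi_0=c^\top\xi+\phi(\xi)/\eta$. By (6),

$$B/\eta=\psi_0'-\psi_0-(c'-c)^\top\xi'+\lambda^\top(b'-b)-\lambda^\top(A'-A)\xi'.$$

Replace $c'-c$, $b'-b$, and $A'-A$ by $\Delta\tau\,\dot c(\tau')$, $\Delta\tau\,\dot b(\tau)$, and $\Delta\tau\,E(\tau)F(\tau')^\top$. By Assumption 3, the errors have norms at most $\Delta\tau^2/2$, $\Delta\tau^2/2$, and $\Delta\tau^2$. With $\Lambda=3/\sigma$, their total effect is at most

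$$2\Lambda\,\Delta\tau^2=2\Lambda(\tau'^2-\tau^2)-4\Lambda\tau\,\Delta\tau.$$

Hence $B\le K\eta D$ for the choice

$$\psi=\frac{\psi_0+2\Lambda\tau^2}{K},\quad p=\frac{4\Lambda\tau-\dot b^\top\lambda}{K},\quad q=\frac{\dot c^\top\xi}{K},\quad y=\frac{E^\top\lambda}{K},\quad u=F^\top\xi.$$

The stated bounds hold because $K=6\Lambda$. Since $D(\tau,\tau')+D(\tau',\tau)=\Delta\tau\,Z(\tau,\tau')$, inequality (4) gives (10).

If $c$ is constant, then $q=0$. If $b$ is constant, write instead $2\Lambda\,\Delta\tau^2=-2\Lambda(\tau'^2-\tau^2)+4\Lambda\tau'\Delta\tau$. Then take $\psi=(\psi_0-2\Lambda\tau^2)/K$, $p=0$, and $q=(\dot c^\top\xi-4\Lambda\tau)/K$. ∎

When $r=0$, sums of $Z$ over consecutive times telescope. When $r\ge1$, the area term $y'^\top u-y^\top u'$ prevents this. However, $Z$ is non-negative for *all* ordered pairs of times. We exploit this with a volume argument in the style of Dudley's approximation of convex bodies [16]. Given times $\tau_0<\dots<\tau_M$, write $Z_{ij}=Z(\tau_i,\tau_j)$.

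**Lemma 4.** *For any $h>0$, at most $2(64/h)^{r+1}$ indices $i$ satisfy $Z_{i,i+1}\ge h$.*

*Proof.* We may assume $\kappa=h/4\le1$. The points $\gamma_i=(u,y,w)(\tau_i)/\sqrt3$ lie in the unit ball of $\mathbb R^{2r+1}$. Let $d_i(x)=\min_{j\ge i}\|x-\gamma_j\|$. For each $x$, this is non-decreasing in $i$ and increases by at most $2$ in total.

Suppose $Z_{i,i+1}\ge h$. The quantity $Z_{i+1,j}$ is an affine function of $\gamma_j$ whose gradient has norm at most $3$. It is non-negative for $j>i$ and, by antisymmetry, at most $-h$ for $j=i$. Hence some unit vector $e$ satisfies $e^\top(\gamma_j-\gamma_i)\ge\kappa$ for all $j>i$.

Consider the cylinder of points $x=\gamma_i-se+v$ with $1\le s\le2$, $v\perp e$, and $\|v\|\le\sqrt\kappa$. It lies in the ball of radius $4$. On this cylinder,

$$d_{i+1}(x)\ge s+\kappa,\qquad d_i(x)\le\sqrt{s^2+\kappa}\le s+\kappa/2.$$

Let $V_k$ be the volume of the unit ball of $\mathbb R^k$. The integral of $d_i$ over the ball of radius $4$ therefore increases by at least $V_{2r}\kappa^{r+1}/2$ at index $i$. Its total increase is at most $2\cdot4^{2r+1}V_{2r+1}\le16^{r+1}V_{2r}$. Dividing gives the claim. ∎

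In rank one, (9) carries more information than the sign of $Z$ when $q$ vanishes.

**Lemma 5.** *Let $r=1$ and $q=0$. Let $M\le2^J$ for an integer $J\ge1$, and set $\delta=1/(100J^2)$. Suppose that $|y(\tau_i)-\bar y|\le\delta|\bar y|$ for $i=0,\dots,M$, where $0<|\bar y|\le1$. Then $\sum_iZ_{i,i+1}\le9$.*

The proof, given in Appendix B, uses only (9) and the bounds on $p,u,y$.

## III. Algorithm

Algorithm 1 stores the gradient and Hessian of $\phi$ at an *anchor* $z$. It takes every Newton step from the anchor and moves the anchor only when that step becomes long. Moving it at every round would give the update of $\epsilon$`OIPM-TEC` [1]. The initial anchor is computed offline. The algorithm needs neither $r$ nor the derivatives of the data.

> **Algorithm 1: Anchored online interior-point method**
>
> **Parameter:** $\eta=2\nu/\epsilon$.
>
> **Initialization:** Receive $z$ with $\|\xi(0)-z\|_z\le1/24$. Set $x_0=z$ and evaluate $\nabla\phi(z)$, $\nabla^2\phi(z)$.
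>
> **For** $t=0,1,\dots,T$:
>
> 1. Implement $x_t$ and observe $(A_t,b_t,c_t)$.
> 2. Solve (8) with these data and set $x_{t+1}=z+\Delta x$.
> 3. If $\|\Delta x\|_z>1/10$, set $z\leftarrow x_{t+1}$ and evaluate $\nabla\phi(z)$, $\nabla^2\phi(z)$.

If only $r$ rows or columns of $A$ vary, the matrix in (8) changes by rank at most $2r$ while the anchor is fixed. By the Woodbury identity, one full factorization per anchor then suffices.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $T\ge4000K\eta$. Then each $x_{t+1}$ lies in $\operatorname{int}X$ and is feasible and $\epsilon$-optimal for round $t$. Moreover,*

$$R_\epsilon(T)\le8/\sigma,\qquad\operatorname{Vio}(T)\le2,$$

*and the number $n$ of anchor updates satisfies*

$$n\le2\,(9\cdot10^4K\eta)^{\frac{r+1}{r+2}}=O\Big(\big(\tfrac{\nu}{\sigma\epsilon}\big)^{\frac{r+1}{r+2}}\Big).$$

*The implied constant is absolute.*

*Proof.* We first show that the algorithm tracks the central point. By (10) and the bound on $T$, we have $\|\xi_{t+1}-\xi_t\|_{\xi_t}\le1/30$. Let $\delta_t=\|\xi_t-z\|_z$, where $z$ is the anchor at the start of round $t$. We prove by induction that $\delta_t\le1/6$, which holds for $t=0$.

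If $\delta_t\le1/6$, Lemma 1 gives

$$\|x_{t+1}-\xi_t\|_z\le\delta_t/5\le1/30,\qquad\tfrac45\delta_t\le\|\Delta x\|_z\le\tfrac65\delta_t\le\tfrac15.\tag{11}$$

In particular, $x_{t+1}\in\operatorname{int}X$. If the anchor is kept, then $\delta_t\le1/8$. If it is updated, then $\delta_t>1/12$, and by (2) the new anchor satisfies $\|\xi_t-z\|_z\le1/24$. In both cases, (2) gives

$$\delta_{t+1}\le\tfrac18+\tfrac87\cdot\tfrac1{30}<\tfrac16.$$

Next, we bound the regret and the violation. By (8), $A_tx_{t+1}=b_t$. By (2) and (11), $\|x_{t+1}-\xi_t\|_{\xi_t}\le1/25$, so (5) and (6) give $c_t^\top(x_{t+1}-\xi_t)\le\nu/\eta$. Adding (7), we obtain

$$c_t^\top(x_{t+1}-x)\le\epsilon+(3/\sigma)\|A_tx-b_t\|\qquad\text{for all }x\in X.$$

This proves $\epsilon$-optimality. Between rounds, each of $A,b,c$ changes by at most $1/T$. Taking $x$ optimal for round $t+1$ shows that this round adds at most $(6/\sigma+2)/T$ to the epsilon-regret. It adds at most $2/T$ to the violation.

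Finally, we count the updates. Let $\tau_0=0$, and let $\tau_1<\dots<\tau_n$ be the update times. These are positive because $\delta_0<1/12$. The anchor $z$ used between $\tau_k$ and $\tau_{k+1}$ satisfies $\|\xi(\tau_k)-z\|_z\le1/24$ and $\|\xi(\tau_{k+1})-z\|_z>1/12$. By (2),

$$\|\xi(\tau_{k+1})-\xi(\tau_k)\|_{\xi(\tau_k)}>\tfrac{23}{24}\cdot\tfrac1{24}>\tfrac1{26}.\tag{12}$$

Then (10) gives $(\tau_{k+1}-\tau_k)Z_{k,k+1}\ge1/(702K\eta)$. At least $n/2$ of the intervals have length at most $2/n$, and each of them has $Z_{k,k+1}\ge n/(1404K\eta)$. Lemma 4 yields

$$n/2\le2\,(64\cdot1404\,K\eta/n)^{r+1},$$

which rearranges to the stated bound. ∎

For $r=1$, Theorem 1 gives the exponent $2/3$. It improves to $1/2$ if the cost is constant, as it is in [1], or if the right-hand side is constant.

**Theorem 2.** *In the setting of Theorem 1, suppose $r=1$ and at least one of $b,c$ is constant. Then*

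$$n=O\big(\sqrt\eta\,\log^{3/2}\eta\big),$$

*where the constant depends only on $\sigma$.*

*Proof.* All constants in this proof depend only on $\sigma$. By Theorem 1, we may assume that $\eta$ is large.

We may also assume $q=0$. Indeed, if $p=0$, then $D(\tau',\tau)$ has the form (9) with $(\psi,p,q,y,u)$ replaced by $(-\psi,-q,0,-u,y)$, and $Z$ is unchanged.

Take a grid $0=\tau_0<\dots<\tau_M=1$ of mesh at most $\eta^{-5}$ that contains all update times. By Theorem 1, we can have $M=O(\eta^5)$. Let $\rho_k=\|\xi(\tau_{k+1})-\xi(\tau_k)\|_{\xi(\tau_k)}$ and $\mathcal L=\sum_k\rho_k$. By (10), $\rho_k=O(\eta^{-2})$. Lemma 2 and the formulas for $u$ and $y$ give

$$|u(\tau_{k+1})-u(\tau_k)|+|y(\tau_{k+1})-y(\tau_k)|=O(\tau_{k+1}-\tau_k+\rho_k)=O(\eta^{-2}).\tag{13}$$

By (12), between consecutive updates the central point leaves the Dikin ellipsoid of radius $1/26$ around its earlier position. By (2), the grid steps up to the first exit contribute at least $25/26^2$ to $\mathcal L$. Hence $n=O(\mathcal L)$. Also, (10) and the Cauchy–Schwarz inequality give

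$$\mathcal L^2\le2K\eta\sum_kZ_{k,k+1}.\tag{14}$$

Let $J=\lceil\log_2M\rceil$ and $\delta=1/(100J^2)$. Sort the steps with $|y(\tau_k)|\ge1/\eta$ into classes according to the sign of $y(\tau_k)$ and the integer part of $\log_{1+\delta/2}(\eta|y(\tau_k)|)$. There are $O(\log^3\eta)$ classes.

By (13), $y$ changes by at most $\delta/(2\eta)$ in one step. The endpoints of the steps in one class therefore satisfy the hypothesis of Lemma 5. Each of these steps joins two consecutive members of that set of endpoints, and all other consecutive pairs have $Z\ge0$. Thus each class contributes at most $9$ to the sum in (14).

The endpoints of the remaining steps have $|y|\le2/\eta$. With $\chi=p+yu$, we have the identity

$$Z(\tau,\tau')=\chi'-\chi-(y+y')(u'-u).\tag{15}$$

Sum it over consecutive members of this set of endpoints. By (13), the remaining steps contribute at most $4+O((1+\mathcal L)/\eta)$.

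Inequality (14) now gives $\mathcal L^2=O(\eta\log^3\eta+\mathcal L)$, and the result follows. ∎

## IV. Worst-case Instances

We now construct problems on which all good decision sequences must oscillate. An instance *forces $n$ swings at tolerance $\epsilon$* if there is a linear function $g$, with $|g|\le1$ on $X$, that has the following property. For every $T$ and all $x_1,\dots,x_T\in X$ with

$$R_\epsilon(T)+\operatorname{Vio}(T)<\epsilon\lfloor\epsilon T\rfloor,\tag{16}$$

there are rounds $t_1<\dots<t_n$ such that $(-1)^jg(x_{t_j})>1/2$ for all $j$.

Every method with sublinear epsilon-regret and violation satisfies (16) for large $T$, whether or not it knows the future. Swings give lower bounds for two classes of such methods.

- *Short-step methods.* For any self-concordant barrier on $X$, unit Dikin ellipsoids lie in $X$. Hence $g$ varies by at most $1$ on a Dikin ellipsoid of radius $1/2$. A method whose decisions stay within that radius of its latest barrier evaluation therefore needs at least $n$ evaluations. By (11), this class includes Algorithm 1.
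- *Piecewise rational predictors.* Along a rational curve in $\tau$ whose numerators and common denominator have degree at most $d$, the function $g$ changes sign at most $2d$ times. At least $n/(2d+1)$ such pieces are needed, whatever their length. This class includes Taylor and Padé predictors.

The instances are built from points and hyperplanes. View $\gamma=(u,y,\zeta)\in\mathbb R^r\times\mathbb R^r\times\mathbb R$ as the point $(u,\zeta)$ together with the hyperplane of slope $y$ through it. The height of the point of $\gamma'$ above the hyperplane of $\gamma$ is

$$a(\gamma,\gamma')=\zeta'-\zeta-y^\top(u'-u).$$

A sequence $\gamma_1,\dots,\gamma_n$ is *$h$-ordered* if $\operatorname{sign}(j-i)\,a(\gamma_i,\gamma_j)\ge h$ for all $i\ne j$. It is *normalized* if $\|u_i\|,\|y_i\|\le1$ and $\zeta_i\in[2,3]$. The map $(u,y,\zeta)\mapsto(su,sy,s^2\zeta+\text{const})$ multiplies $a$ by $s^2$. Sequences in a fixed bounded set can therefore be normalized at the loss of a constant factor in $h$.

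**Lemma 6.** *Suppose there is a normalized $h$-ordered sequence of length $n$, with $0<h\le1$. Then there are two instances in $\mathbb R^{2r+4}$ that force $n$ swings at every tolerance $\epsilon\le h/(25000n)$. Both have data affine in $\tau$ and satisfy Assumptions 1–3 with $\sigma=1/31$. In the first, $\dot A$ has rank $r$. In the second, $\dot A$ has rank $r+1$ and $b,c$ are constant.*

*Proof.* Set $\tau_i=i/n$, $\beta=h/(8n)$, and $k_i=\zeta_i-y_i^\top u_i\in[1,4]$. The variables are $u,v\in\mathbb R^r$ and $\zeta,\theta,f,g\in\mathbb R$, subject to

$$\|u\|,\|v\|,|g|\le1,\qquad|\zeta|,|\theta|\le3,\qquad|f|\le30.$$

The first instance has cost $f-\tau\zeta$ and equalities $v=\tau u$, $\theta=\tau$. Its set $X$ is defined by the bounds above and, for $i=1,\dots,n$, by

$$f\ge\tau_i\zeta+y_i^\top(v-\tau_iu)+k_i(\theta-\tau_i)+\beta\big(1-(-1)^ig\big).$$

The second instance has cost $f$, equalities $v=\tau u$, $\theta=\tau\zeta$, and inequalities

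$$f\ge-\tau_i-\frac{\theta-\tau_i\zeta-y_i^\top(v-\tau_iu)}{k_i}+\beta\big(1-(-1)^ig\big).$$

Neither set depends on $\tau$. Within the variable bounds, all right-hand sides are below $30$. Taking $u=0$, $\zeta=0$, and $f=30$ shows that Assumption 2 holds with $\sigma=1$. We rescale at the end of the proof.

Let $a_i(u,\zeta)=\zeta-y_i^\top u-k_i$, so that $a_i(u_j,\zeta_j)=a(\gamma_i,\gamma_j)$. When the equalities hold, the $i$th inequality is equivalent to

$$c(\tau)^\top x-f_0(\tau)\ge-\mu_i(\tau-\tau_i)\,a_i(u,\zeta)+\beta\big(1-(-1)^ig\big).\tag{17}$$

Here $(f_0(\tau),\mu_i)=(0,1)$ in the first instance and $(-\tau,1/k_i)$ in the second. In both, $\mu_i\in[1/4,1]$.

Let $\epsilon\le\beta/50$ and $|\tau-\tau_j|\le\epsilon$. Take $(u,\zeta,g)=(u_j,\zeta_j,(-1)^j)$. The right-hand side of (17) vanishes for $i=j$. For $i\ne j$, the ordering gives

$$\mu_i(\tau_j-\tau_i)\,a(\gamma_i,\gamma_j)\ge h/(4n)=2\beta.$$

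Since $|a(\gamma_i,\gamma_j)|\le3$, the right-hand side of (17) is at most $3\epsilon$. Hence $\operatorname{opt}(\tau)\le f_0(\tau)+3\epsilon$.

Now let $x\in X$ have cost at most $\operatorname{opt}(\tau)+2\epsilon$ and equality residual at most $\epsilon$. Then $x$ satisfies (17) up to an error of $5\epsilon$. Taking $i=j$ and using $|a_j|\le8$ on $X$, we get

$$\beta\big(1-(-1)^jg\big)\le(3+2+5+8)\epsilon<\beta/2.$$

Thus $(-1)^jg>1/2$.

The intervals $(\tau_j-\epsilon,\tau_j]$ are disjoint, and each contains at least $\lfloor\epsilon T\rfloor$ rounds. Any round in the $j$th interval with $(-1)^jg\le1/2$ adds more than $\epsilon$ to $R_\epsilon+\operatorname{Vio}$. Under (16), each interval therefore contains a round with $(-1)^jg>1/2$.

Finally, divide $X$ and $b$ by $31$ and $c$ by $2$. Assumptions 1–3 then hold with $\sigma=1/31$. Costs shrink by a factor of $62$ and residuals by a factor of $31$. So (16) for the rescaled instance at tolerance $\epsilon/62$ implies (16) for the original instance at tolerance $\epsilon$. Since $8\cdot50\cdot62<25000$, the lemma follows. ∎

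Parallel hyperplanes give ordered sequences of length about $1/h$, and hence the order $\epsilon^{-1/2}$. To go further, we start from one configuration that does better and substitute it into itself.

**Lemma 7.** *Let $R,H>0$ and $s\in(0,1)$. Suppose $\gamma_1,\dots,\gamma_m$ satisfy $\|u_k\|,\|y_k\|\le(1-s)R$ and $sR^2\le\zeta_k\le H-sR^2-s^2H$. Suppose also that for $k\ne l$,*

$$\operatorname{sign}(l-k)\,a(\gamma_k,\gamma_l)>sR\big(\|u_l-u_k\|+\|y_l-y_k\|\big)+s^2(H+2R^2).\tag{18}$$

*Then there is $h_0\in(0,1]$ such that, for every $j\ge1$, there is a normalized $h_0s^{2j}$-ordered sequence of length $m^j$.*

*Proof.* Let $\Omega=\{\|u\|,\|y\|\le R,\ 0\le\zeta\le H\}$, on which $|a|\le H+2R^2$. As in [11], define

$$S_k(u,y,\zeta)=(u_k+su,\ y_k+sy,\ \zeta_k+sy_k^\top u+s^2\zeta).$$

The hypotheses give $S_k\Omega\subset\Omega$. Expanding the definition of $a$,

$$a(S_k\gamma,S_l\gamma')=a(\gamma_k,\gamma_l)+s\big[(y_l-y_k)^\top u'-y^\top(u_l-u_k)\big]+s^2a(\gamma,\gamma').$$

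Let $h_1>0$ be the smallest slack in (18). Given an $h$-ordered sequence in $\Omega$, concatenate its images under $S_1,\dots,S_m$. By the identity above, the result is $\min\{h_1,s^2h\}$-ordered. Start from a single point, repeat $j$ times, and normalize. ∎

For a given small $\epsilon$, take the largest $j$ with $\epsilon\le h_0(s^2/m)^j/25000$. Lemmas 6 and 7 then give $\Omega(\epsilon^{-\alpha})$ swings, where

$$\alpha=\frac{\ln m}{\ln m+2\ln(1/s)}.\tag{19}$$

**Theorem 3.** *In each case below and for every sufficiently small $\epsilon$, there is an instance with $N=2r+4$ that forces $n$ swings at tolerance $\epsilon$. It has affine data and satisfies Assumptions 1–3 with $\sigma=1/31$.*

1. *$r=0$ and $n=\Omega(\epsilon^{-1/2})$.*
2. *$r=1$, $X$ is a polytope in $\mathbb R^6$, and $n=\Omega(\epsilon^{-0.517})$.*
3. *$r$ is any sufficiently large fixed integer and $n=\Omega_r(\epsilon^{-1+Cr^{-1/3}\ln r})$, with $C$ an absolute constant.*
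4. *$r=O(\log^3(1/\epsilon))$ and $n=\Omega\big(1/(\epsilon\log(1/\epsilon))\big)$.*

*Each bound also holds, in the same dimension, with $b$ and $c$ constant and $\dot A$ of rank $r+1$.*

*Proof.* The last sentence follows from the second instance of Lemma 6. For item 1, apply Lemma 6 to $\zeta_i=2+i/n$, with $h=1/n$.

For item 2, we raise the two ends of a line segment in turn, always placing the point at the rising end. For $j=0,\dots,38$ and $i=0,\dots,15$, with pairs $(j,i)$ in lexicographic order, set

$$u=(-1)^j,\qquad y=(-1)^j\Big(\frac{2i}{15}-1\Big),\qquad\zeta=\frac12+\frac{5j}2+\frac{4i}{15}.$$

This gives $m=624$ triples. Take $s=1/20$, $R=1.1$, and $H=100$. The size conditions of Lemma 7 hold because $|u|,|y|\le1$ and $0.5\le\zeta\le99.5$. We also have $sR=0.055$ and $s^2(H+2R^2)=0.25605$.

Let $\ell_k(x)=\zeta_k+y_k(x-u_k)$ be the line of the $k$th triple, so that $a(\gamma_k,\gamma_l)=\ell_l(u_l)-\ell_k(u_l)$. Call $j$ the *phase*. During phase $j$, the value of the line at $(-1)^j$ rises from $5j/2+1/2$ to $5j/2+9/2$. Its value at the opposite end stays at $5j/2+5/2$. Both end values are therefore non-decreasing along the sequence, and both jump by $1/2$ between phases.

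For triples in different phases, the left-hand side of (18) is at least $1/2$. The right-hand side is at most $4(0.055)+0.25605<1/2$. For triples in the same phase whose indices differ by $d\ge1$, condition (18) reads

$$\frac{4d}{15}>0.055\cdot\frac{2d}{15}+0.25605.$$

This holds because $3.89/15>0.259$. By (19), $\alpha=\ln624/\ln249600>0.517$.

For items 3 and 4, fix $m\ge2$ and let $L=\ln(32m)$. Let $\omega$ be random with density $1/(L\omega)$ on $[1/(4m),8]$. Recall that $\int_0^\infty\frac{\sin t}t\,dt=\pi/2$ and $\big|\int_x^\infty\frac{\sin t}t\,dt\big|\le2/x$. Hence, for $1\le k\le m$,

$$\mathbb E\sin(k\omega)=\frac1L\int_{k/(4m)}^{8k}\frac{\sin t}t\,dt\ge\frac{\pi/2-1/4-1/4}L\ge\frac1L.$$

Draw $d=\lceil8L^3\rceil$ independent copies $\omega_1,\dots,\omega_d$. By Hoeffding's inequality, the average of $\sin(k\omega_i)$ falls below $1/(2L)$ with probability at most $e^{-d/(8L^2)}\le1/(32m)$. Some outcome therefore has all $m$ averages at least $1/(2L)$.

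For that outcome, define $\zeta_k=1$ and the unit vectors in $\mathbb R^{2d}$

$$u_k=d^{-1/2}(\cos k\omega_i,\ \sin k\omega_i)_{i\le d},\qquad y_k=d^{-1/2}(\sin k\omega_i,\ -\cos k\omega_i)_{i\le d}.$$

Then $a(\gamma_k,\gamma_l)=\frac1d\sum_i\sin((l-k)\omega_i)$, so $\gamma_1,\dots,\gamma_m$ is $1/(2L)$-ordered. Shift $\zeta$ by one and apply Lemma 6, with $m$ a small constant multiple of $1/(\epsilon\ln(1/\epsilon))$. This proves item 4.

The unshifted sequence also satisfies Lemma 7 with $R=H=2$ and $s=1/(20L)$. Indeed, the right-hand side of (18) is at most $8s+10s^2<10s=1/(2L)$. By (19), $\alpha=1-O(\ln L/L)$. Given a large $r$, choose the largest $m$ with $2d\le r$ and pad the vectors with zeros. Then $L=\Theta(r^{1/3})$, which proves item 3. ∎

In item 2, only three numbers depend on time: one entry each of $A$, $b$, and $c$. In its second version, only two entries of $A$ do.

The separation from a constant matrix does not depend on the choice of barrier. By Theorem 1 with $\nu\le6$, an instance in $\mathbb R^6$ with constant $A$ and the same $\sigma$ can force only $O(\epsilon^{-1/2})$ swings. At the other extreme, item 4 admits $\nu=O(\log^3(1/\epsilon))$. The rank-independent bound $O(\nu/(\sigma\epsilon))$ implied by Theorem 1 is thus attained up to logarithmic factors.

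## V. Conclusion

A varying constraint matrix can be polynomially harder to track than varying loads and prices. In fixed dimension, and for the methods of Section IV, the worst-case exponent of $1/\epsilon$ equals $1/2$ exactly when $A$ is constant, or when $\dot A$ has rank one and $b$ or $c$ is constant. In all other cases it lies strictly between $1/2$ and $1$, and it tends to $1$ as the rank grows. A single anchored Newton method attains all of our upper bounds.

We have not determined the intermediate exponents. For $r=1$ with all data varying, the exponent lies between $0.517$ and $2/3$. For large $r$, its distance from one lies between $1/(r+2)$ and $O(r^{-1/3}\log r)$. We also do not know whether the logarithmic factor in Theorem 2 is necessary, or whether power networks can realize the hard instances.

## Appendix

### A. Proof of Lemma 2

If $\lambda\ne0$, Assumption 2 provides $x\in X$ with $Ax-b=-\sigma\lambda/\|\lambda\|$. Then (7) gives $\sigma\|\lambda\|\le2+\nu/\eta\le3$. The unit Dikin ellipsoid at $\xi$ is symmetric about $\xi$ and lies in the unit ball, so $\|d\|\le\|d\|_\xi$ for all $d$. Hence $\|\xi'-\xi\|\le\rho$.

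Suppose $\lambda'\ne\lambda$. Choose $x\in X$ with $Ax-b=\sigma(\lambda'-\lambda)/\|\lambda'-\lambda\|$. Let $\varrho=\|x-\xi\|_\xi$ and $\tilde x=(x+\xi)/2$. By (4), (5), and (6),

$$\varrho-2\le\frac{\varrho^2}{2+\varrho}\le(\nabla\phi(\tilde x)-\nabla\phi(\xi))^\top(x-\xi)\le2\nu+\eta(2+\sigma\|\lambda\|).$$

Since $\eta\ge2\nu\ge2$, we obtain $\varrho\le7\eta$.

Subtracting (6) at the two times gives

$$A^\top(\lambda'-\lambda)=(A-A')^\top\lambda'+(c-c')+\big(\nabla\phi(\xi)-\nabla\phi(\xi')\big)/\eta.$$

By (3), $\|\nabla\phi(\xi)-\nabla\phi(\xi')\|_\xi^*\le2\rho$. Taking the inner product with $x-\xi$ yields

$$\sigma\|\lambda'-\lambda\|\le2|\Delta\tau|(3/\sigma+1)+14\rho,$$

which implies the claim. ∎

### B. Proof of Lemma 5

Subscripts denote values at the times $\tau_i$. Replace $(y,u)$ by $(y/\bar y,\bar yu)$. This preserves $D$, $Z$, and $\chi=p+yu$, and it gives $|y_i-1|\le\delta$ and $|u_i|\le1$.

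For $i<j$, let $U_{ij}=|u_j-u_i|$ and $s_{ij}=(\psi_j-\psi_i)/(\tau_j-\tau_i)$. Identity (15) gives

$$\big|Z_{ij}-(\chi_j-\chi_i)+2(u_j-u_i)\big|\le2\delta U_{ij}.\tag{20}$$

Applying (9) in both directions gives $p_i+y_iu_j\le s_{ij}\le p_j+y_ju_i$. This interval has length $Z_{ij}$, and its endpoints sum to $\chi_i+\chi_j-(y_j-y_i)(u_j-u_i)$. Hence $e_{ij}=2s_{ij}-\chi_i-\chi_j$ satisfies

$$|e_{ij}|\le Z_{ij}+2\delta U_{ij}.\tag{21}$$

Fix $i<j<k$, and set $W=Z_{ij}+Z_{jk}$ and $U=U_{ij}+U_{jk}\ge U_{ik}$. By (20),

$$|W-Z_{ik}|\le4\delta U.\tag{22}$$

Let $\vartheta=(\tau_j-\tau_i)/(\tau_k-\tau_i)$. For any sequence $f$, denote its deviation from linear interpolation by

$$\partial f=f_j-(1-\vartheta)f_i-\vartheta f_k=(1-\vartheta)(f_j-f_i)-\vartheta(f_k-f_j).$$

Since $s_{ik}=\vartheta s_{ij}+(1-\vartheta)s_{jk}$, we have $\partial\chi=e_{ik}-\vartheta e_{ij}-(1-\vartheta)e_{jk}$. By (21) and (22), $|\partial\chi|\le2W+8\delta U$. By (20), $|\partial\chi-2\partial u|\le W+2\delta U$. Therefore

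$$U\le U_{ik}+2|\partial u|\le U_{ik}+3W+10\delta U.\tag{23}$$

Define $\Phi_{ij}=Z_{ij}+\sqrt\delta\,U_{ij}$. Since $\sqrt\delta\le1/10$, inequalities (22) and (23) give

$$\Phi_{ij}+\Phi_{jk}\le\Phi_{ik}+5\sqrt\delta\,(\Phi_{ij}+\Phi_{jk}).$$

As $5\sqrt\delta=1/(2J)$, splitting an index interval multiplies its total $\Phi$ by at most $(1-\frac1{2J})^{-1}$. At most $J$ rounds of bisection split $[0,M]$ into single steps, and $(1-\frac1{2J})^{-J}\le2$. Consequently,

$$\sum_iZ_{i,i+1}\le2\Phi_{0M}\le2(4+2\sqrt\delta)\le9.\qquad∎$$
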